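\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\E}{\mathbb E}\newcommand{\pr}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}\newcommand{\bm}{\mathbf m}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}\newcommand{\cV}{\mathcal V}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title[The SK model with several Hebbian patterns]{The Sherrington--Kirkpatrick model with several Hebbian patterns: Gumbel fluctuations and a second Parisi formula}
\author{Claude}
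\date{Autonomous unpublished manuscript}

\begin{abstract}
A Curie--Weiss term added to the Sherrington--Kirkpatrick Hamiltonian stores one Hebbian pattern. Dey and Kang proved that in the ferromagnetic regime $\ln Z_N$ has Gaussian fluctuations of order $\sqrt N$. We ask how this fluctuation depends on the pattern when the disorder is held fixed. We show that, as a function of the pattern, it is asymptotically a new mixed even-spin Hamiltonian with an explicit mixture. We then let $k$ patterns compete. For independent random patterns with $1\ll k\ll\sqrt N/(\ln N)^{3/2}$, a single pattern is retrieved, and $\ln Z_N$ has Gumbel fluctuations of order $\sqrt{N/\ln k}$. For a full family of Walsh patterns on blocks of size $n=N/k$, the limiting free energy exceeds the one-pattern value by $(\cE+o(1))/\sqrt n$ as $n\to\infty$, where $\cE$ is the Parisi ground-state energy of the new mixture. The results hold for Gaussian mixed even-spin disorder without external field, throughout the ferromagnetic regime, whether or not replica symmetry is broken.
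\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}
The Sherrington--Kirkpatrick model with ferromagnetic interaction (SKFI) can be read as a noisy Hopfield network that stores the single pattern $\one=(1,\dots,1)$. Its limiting free energy was found by Chen~\cite{Chen14}. Dey and Kang~\cite{DK} recently proved a central limit theorem for the free energy in the ferromagnetic regime, where the pattern is retrieved.

By gauge symmetry, the choice of pattern does not affect the law of the free energy. In a given sample, however, some patterns fit the disorder better than others. What random function of the pattern is the Gaussian variable of Dey and Kang? The question matters as soon as two patterns are stored. Their phases tie at order $N$, so this function decides between them.

We show that the function is a mean-field spin glass on the space of patterns. Even when the original disorder has only pair interactions, the new one has interactions of every even order. Its extreme values govern the model with several patterns.

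\subsection{The model}
Let $\Sigma_N=\{-1,1\}^N$ and $R_{\sigma,\tau}=\sigma\cdot\tau/N$. The disorder is
\[
H(\sigma)=\sum_{p\ge2\text{ even}}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients and $0<\sum_p2^p\beta_p^2<\infty$. Its covariance is $N\xi(R_{\sigma,\tau})$, where $\xi(x)=\sum_p\beta_p^2x^p$. The SK model is the case $\xi(x)=\beta^2x^2/2$. For $\gamma>0$ and patterns $\eta^1,\dots,\eta^k\in\Sigma_N$, put
\begin{equation}\label{eq:model}
Z_N(\eta^1,\dots,\eta^k)=\sum_{\sigma\in\Sigma_N}\exp\Big(H(\sigma)+\frac{\gamma N}2\sum_{a=1}^kR_{\sigma,\eta^a}^2\Big).
\end{equation}
The SKFI partition function is $Z_N=Z_N(\one)$. Let $F^{SK}(x)$ be the limiting free energy of $H$ in the constant field $x$. By~\cite{Chen14},
\begin{equation}\label{eq:var}
F:=\lim_{N\to\infty}\frac1N\E\ln Z_N=\max_{\mu\in[-1,1]}\Big\{F^{SK}(\gamma\mu)-\frac{\gamma\mu^2}2\Big\}.
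\end{equation}
\emph{We assume throughout that the model is ferromagnetic, meaning that $0$ is not a maximizer.} For the SK model this is the region $\gamma>\max(1,\beta)$; see~\cite{DK,Lop,Pei}. Fix a maximizer $\mu>0$ and put $h=\gamma\mu$.

\subsection{The new mixture}
For a probability measure $\zeta$ on $[0,1]$ with distribution function $a_\zeta$, let
\[
\partial_s\Phi_\zeta=-\frac{\xi''(s)}2\big(\partial_x^2\Phi_\zeta+a_\zeta(s)(\partial_x\Phi_\zeta)^2\big),\qquad\Phi_\zeta(1,x)=\ln\cosh x.
\]
The Parisi formula~\cite{Tal} says that $F^{SK}(h)$ is the minimum of
\[
\cP(\zeta)=\ln2+\Phi_\zeta(0,h)-L(\zeta),\qquad L(\zeta)=\frac12\int_0^1s\xi''(s)a_\zeta(s)\,ds.
\]
Let $\zeta_*$ be the unique minimizer~\cite{AC15}, and write
\[
\Phi=\Phi_{\zeta_*},\qquad a_*=a_{\zeta_*},\qquad q=\min\operatorname{supp}\zeta_*,\qquad d_j=\partial_x^j\Phi(0,h).
\]
For $|\rho|\le1$ and $|r|\le\xi'(q)$, define
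\begin{equation}\label{eq:psi}
\psi_\rho(r)=\rho\sum_{j\ge0\text{ even}}\frac{d_{j+1}^2}{j!}r^j+\sum_{j\text{ odd}}\frac{d_{j+1}^2}{j!}r^j.
\end{equation}

\begin{prop}\label{prop:mix}
\begin{enumerate}
\item The only maximizers in \eqref{eq:var} are $\pm\mu$. Moreover, $d_1=\mu$, $\gamma d_2<1$ and $d_3<0$.
\item For $0\le t<1$, the equation $u=\psi_\rho(t\xi'(u))$ has a unique solution $u_t(\rho)\in[-q,q]$, and
\[
\Xi(\rho):=\int_0^1\xi(u_t(\rho))\,dt=\sum_{p\ge2\text{ even}}b_p\rho^p,\qquad b_p\ge\beta_p^2\mu^{2p},\qquad\nu:=\Xi(1)\in(0,\infty).
\]
\item For the SK model, $b_p>0$ for every even $p\ge2$, and $b_2=\beta^2\mu^4/(2(1-\beta^2d_2^2))$.
\end{enumerate}
\end{prop}

The number $\nu$ is the limiting variance in~\cite{DK}. By (ii), there is a centered Gaussian field $Y_N$ on $\Sigma_N$ with covariance $\Xi(R_{\eta,\eta'})$. Thus $\sqrt N\,Y_N$ is the Hamiltonian with mixture $\Xi$. Its ground-state energy is
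\[
\cE:=\lim_{k\to\infty}k^{-1/2}\,\E\max_{s\in\Sigma_k}Y_k(s).
\]
For the truncation $\sum_{p\le P}b_p\rho^p$, this limit is given by the zero-temperature Parisi formula of Auffinger and Chen~\cite{AC17}. Truncation changes each term of the sequence by at most $(2\ln2\sum_{p>P}b_p)^{1/2}$. Hence $\cE$ exists, is positive, and is the limit of these Parisi values.

\subsection{Main results}
The first theorem describes the landscape
\[
X_N(\eta)=N^{-1/2}\big(\ln Z_N(\eta)-\E\ln Z_N\big),\qquad\eta\in\Sigma_N.
\]

\begin{thm}[The pattern landscape]\label{thm:land}
\begin{enumerate}
\item Fix $k$, and let $\eta_N^1,\dots,\eta_N^k$ be deterministic patterns whose overlaps converge to $(\rho_{ab})$. Then $(X_N(\eta_N^a))_{a\le k}$ converges in distribution to a centered Gaussian vector with covariance $(\Xi(\rho_{ab}))$.
\item For deterministic sets $\cA_N\subseteq\Sigma_N$ with $2\le|\cA_N|\le e^{o(N)}$,
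\[
\E\max_{\cA_N}X_N=\E\max_{\cA_N}Y_N+o\big(\sqrt{\ln|\cA_N|}\big).
\]
\end{enumerate}
\end{thm}

Next let $N=nk$, and divide the sites into $k$ blocks of size $n$, with magnetizations $M_1,\dots,M_k$. When $k$ is a power of two, the Walsh patterns are the rows of a $k\times k$ Hadamard matrix, extended to be constant on blocks. For these patterns, \eqref{eq:model} equals
\[
Z_{n,k}=\sum_\sigma\exp\Big(H(\sigma)+\frac{\gamma n}2\sum_{b=1}^kM_b(\sigma)^2\Big).
\]
We use this formula for every $k$ and denote its Gibbs measure by $G_{n,k}$. For a block-constant pattern $\eta$, let $S_\eta$ be the set of configurations whose block magnetizations have the signs of $\eta$. A tie is decided by the first spin of the block.

\begin{thm}[Walsh patterns]\label{thm:walsh}
\begin{enumerate}
\item If $k$ is fixed and $n\to\infty$, then
\[
N^{-1/2}\big(\ln Z_{n,k}-\E\ln Z_{n,k}\big)\tod\max_{\Sigma_k}Y_k-\E\max_{\Sigma_k}Y_k.
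\]
\item If $n,k\to\infty$ at arbitrary rates, then for any deterministic block-constant $\eta$,
\[
(Nk)^{-1/2}\ln G_{n,k}(S_\eta)\longrightarrow-\cE\quad\text{in probability}.
\]
\item The limit $F_n=\lim_{k\to\infty}(nk)^{-1}\E\ln Z_{n,k}$ exists, and as $n\to\infty$,
\[
F_n=F+\frac{\cE}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\end{enumerate}
\end{thm}

Both terms in (iii) are thus given by Parisi formulas, and the minimizer of the first determines the mixture in the second. Replacing each spin by $\pm\mu$ would suggest the mixture $\xi(\mu^2\rho)$. Proposition~\ref{prop:mix}(iii) shows that for the SK model this misses both an enhancement of the pair interaction and all the higher interactions.

Random patterns are nearly orthogonal, and they see the landscape as a random energy model.

\begin{thm}[Random patterns]\label{thm:rand}
Let $\eta^1,\dots,\eta^k$ be independent, uniform on $\Sigma_N$, and independent of $H$. Write $Z_N^{(k)}=Z_N(\eta^1,\dots,\eta^k)$.
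\begin{enumerate}
\item If $k$ is fixed, then $N^{-1/2}(\ln Z_N^{(k)}-\E\ln Z_N)$ converges in distribution to the maximum of $k$ independent $\mathcal N(0,\nu)$ variables.
\item If $k\to\infty$ and $k=o(\sqrt N/(\ln N)^{3/2})$, there are deterministic $x_N\sim\sqrt{2\nu\ln k}$ such that, for all $y\in\R$,
\[
\pr\Big(\sqrt{\frac{2\ln k}{\nu N}}\,\big(\ln Z_N^{(k)}-\E\ln Z_N-\sqrt N\,x_N\big)\le y\Big)\longrightarrow\exp(-e^{-y}).
\]
\item In either case, let $a^*$ maximize $Z_N(\eta^a)$, and put $\bm(\sigma)=(R_{\sigma,\eta^a})_{a\le k}$. For every $\delta>0$, the Gibbs mass of $\{\min_\pm|\bm\mp\mu e_{a^*}|\le\delta\}$ tends to one in probability.
\end{enumerate}
\end{thm}

The centering $x_N$ is defined in Section~\ref{sec:rand} from the one-pattern model, and we evaluate it only to first order. We do not treat larger numbers of random patterns.

\subsection{Related results}
\textbf{One pattern.} The closest work is~\cite[Theorem~2.4]{DK}. Together with the central limit theorem of Chen, Dey and Panchenko~\cite{CDP}, it gives Theorem~\ref{thm:land}(i) for $k=1$. We take from~\cite{CDP} the use of disorder chaos to control a covariance identity, and from~\cite{DK} the transfer of chaos from a linear field to a quadratic interaction. Chaos in disorder and in the external field is due to Chen~\cite{Chen13,ChenCMP}. Section~\ref{sec:chaos} adapts his use of the Guerra--Talagrand bound to obtain estimates uniform in the patterns.

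\textbf{Several patterns.} Hopfield networks with Gaussian synaptic noise go back to Sompolinsky~\cite{Som}. For the network without noise, see~\cite{BG,Tal} on retrieval and~\cite{Hop} on the limiting free energy. K\"ulske~\cite{Kul} showed that, without noise, finitely many random patterns share the Gibbs mass with random weights of order one. Theorem~\ref{thm:rand}(iii) shows that arbitrarily weak fixed disorder ends this coexistence. We are not aware of an earlier identification of $\Xi$, or of earlier versions of Theorems~\ref{thm:walsh} and~\ref{thm:rand}, even in the replica symmetric region.

\textbf{Gaussian tools.} Our comparison of maxima follows Chatterjee~\cite{Cha05} and Nourdin, Peccati and Viens~\cite{NPV}. The tail identity in Section~\ref{sec:rand} is that of Nourdin and Viens~\cite{NV}. Lemma~\ref{lem:decor} combines Lata\l a's interpolation (see~\cite[Section~1.4]{Tal}) with the log-convexity argument of~\cite{Cha09}.

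\subsection{Organization and notation}
Section~\ref{sec:mix} proves Proposition~\ref{prop:mix}, and Section~\ref{sec:chaos} contains the overlap estimates. Sections~\ref{sec:land}--\ref{sec:rand} prove the three theorems in order. Positive constants $c,C$ depend on $\xi,\gamma$ and may change between lines. We write $|\cdot|$ for the Euclidean norm and $e_a$ for the coordinate vectors. \emph{Gauge symmetry} means that $(H(\eta\sigma))_\sigma$ has the law of $H$, the product being coordinatewise. \emph{Concentration} refers to the fact that a log partition function of a Gaussian field with variances $O(N)$ is sub-Gaussian about its mean, with variance parameter $O(N)$.

\section{Proof of Proposition~\ref{prop:mix}}\label{sec:mix}
\subsection{Inputs on the Parisi functional}
We use the following standard facts; see~\cite{AC15,Chen17,JT}.

(P1) The function $\Phi_\zeta$ is even in $x$, with $|\partial_x\Phi_\zeta|\le1$ and $\partial_x^2\Phi_\zeta>0$. Each $x$-derivative of positive order is continuous and bounded uniformly in $\zeta$. In the supremum norm, $\Phi_\zeta$ and $\partial_x\Phi_\zeta$ are Lipschitz functions of $a_\zeta\in L^1$.

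(P2) Let $d\mathsf x_s=\xi''a_\zeta\,\partial_x\Phi_\zeta(s,\mathsf x_s)\,ds+\sqrt{\xi''}\,dB_s$ with $\mathsf x_0=h$, and put
\[
\cV_\zeta(s)=\frac12\int_s^1\xi''(r)\big(\E\,\partial_x\Phi_\zeta(r,\mathsf x_r)^2-r\big)dr.
\]
The derivative of $\cP$ at $\zeta$ towards $\zeta'$ is $\int\cV_\zeta\,d(\zeta'-\zeta)$. The function $\cV_{\zeta_*}$ attains its minimum at every point of $\operatorname{supp}\zeta_*$. Moreover $0<q<1$, and for $z\sim\mathcal N(0,\xi'(q))$,
\begin{equation}\label{eq:opt}
\E\,\Phi_x(q,h+z)^2=q,\qquad\xi''(q)\,\E\,\Phi_{xx}(q,h+z)^2\le1.
\end{equation}

Put $V(x)=\Phi(0,x)-x^2/(2\gamma)$. Guerra's bound~\cite{Gue} with trial measure $\zeta_*$ gives, for every $N$ and every deterministic $y\in\R^N$,
\begin{equation}\label{eq:guerra}
\E\ln\sum_\sigma e^{H(\sigma)+y\cdot\sigma}\le NF+\sum_{i=1}^N\big(\Phi(0,y_i)-V(h)\big).
\end{equation}

\subsection{Proof of part (i)}
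The convex function $F^{SK}(x)$ lies below the smooth function $F^{SK}(h)+\Phi(0,x)-\Phi(0,h)$, and they agree at $h$. So $F^{SK}$ has derivative $d_1$ at $h$. Since $F^{SK}$ is $1$-Lipschitz, $\mu$ maximizes the expression in \eqref{eq:var} over all of $\R$. Hence $d_1=\mu$, that is, $V'(h)=0$.

We recall the proof of the GHS-type concavity of $\Phi_x$. The function $w=\Phi_{xxx}$ vanishes at $x=0$ and solves
\[
w_s+\tfrac12\xi''w_{xx}+\xi''a_*\Phi_xw_x+3\xi''a_*\Phi_{xx}w=0.
\]
Start the diffusion in (P2) from $x>0$ and kill it at zero. The Feynman--Kac formula gives
\[
w(0,x)=\E\Big[\tanh''(\mathsf x_1)\exp\Big(3\int_0^1\xi''a_*\Phi_{xx}(s,\mathsf x_s)\,ds\Big);\ \min_s\mathsf x_s>0\Big]<0.
\]
Thus $d_3<0$, and $V'$ is strictly concave on $[0,\infty)$ with zeros at $0$ and $h$. It follows that $V''(h)<0$, which is $\gamma d_2<1$, and that $\pm h$ are the only maxima of $V$. As $V(x)\sim-x^2/(2\gamma)$ at infinity,
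\begin{equation}\label{eq:well}
V(x)\le V(h)-c(|x|-h)^2,\qquad x\in\R.
\end{equation}
Finally, $F^{SK}(x)-x^2/(2\gamma)\le F+V(x)-V(h)$, so there are no other maximizers.\qed

\subsection{Proof of parts (ii) and (iii)}
On $[0,q]$, the function $\Phi$ solves a heat equation. Let $z^1,z^2$ be centered Gaussian variables with variances $\xi'(q)$ and covariance $r$. For signs $\epsilon_1,\epsilon_2$, the Hermite expansion and the parity of $\Phi$ give
\begin{equation}\label{eq:mehler}
\E\,\Phi_x(q,\epsilon_1h+z^1)\,\Phi_x(q,\epsilon_2h+z^2)=\psi_{\epsilon_1\epsilon_2}(r).
\end{equation}
In particular \eqref{eq:psi} converges absolutely, and \eqref{eq:opt} reads $\psi_1(\xi'(q))=q$ and $\xi''(q)\psi_1'(\xi'(q))\le1$. Hence $u\mapsto\psi_\rho(t\xi'(u))$ is a $t$-Lipschitz map of $[-q,q]$ into itself. It has a unique fixed point, and
\begin{equation}\label{eq:contr}
|u-\psi_\rho(t\xi'(u))|\ge(1-t)|u-u_t(\rho)|,\qquad|u|\le q.
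\end{equation}
The iterates starting from $0$ are odd power series in $\rho$. Their coefficients are nonnegative, increase at each step, and sum to at most $q$. The first iterate is $\mu^2\rho$. Monotone convergence proves (ii).

For the SK model, $u_t$ dominates $\mu^2\rho+\frac12d_3^2t^2\beta^4\rho\,u_t^2$ coefficient by coefficient. By induction, all its odd coefficients are positive when $t>0$, so all $b_p$ are positive. Its linear coefficient is $\mu^2/(1-t\beta^2d_2^2)$, where $\beta^2d_2^2<\beta^2\psi_1'(\beta^2q)\le1$. Integrating in $t$ gives $b_2$.\qed

\section{Two patterns in correlated disorder}\label{sec:chaos}
For $t\in[0,1]$, let $H^1,H^2$ be jointly Gaussian copies of $H$ with cross-covariance $tN\xi(R_{\sigma,\tau})$. Fix patterns $\eta^1,\eta^2$ with overlap $\rho$. Let $\la\cdot\ra_t^{SK}$ denote the product of the Gibbs measures for $H^j(\sigma^j)+h\eta^j\cdot\sigma^j$, $j=1,2$, and put $R=R_{\sigma^1,\sigma^2}$.

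\begin{lem}\label{lem:chaos}
For $0<t<1$ and $\eps>0$ there is $K$, independent of $N$ and the patterns, such that
\begin{align}
\E\la I(|R-u_t(\rho)|>\eps)\ra_t^{SK}&\le Ke^{-N/K},\label{eq:ch1}\\
\E\la I(|R|>\eps)\ra_1^{SK}&\le Ke^{-N/K}\qquad\text{if }|\rho|\le1/K.\label{eq:ch2}
\end{align}
\end{lem}

For $\eta^1=\eta^2=\one$, estimate \eqref{eq:ch1} is \cite[Theorem~1]{Chen13}. We use that case as an input.

\subsection{Cascades}\label{sub:casc}
Let $\zeta$ have atoms $q=q_0<\dots<q_r=1$. Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with parameters $m_\ell=a_\zeta(q_{\ell-1})$, and put $Q_{\alpha\alpha'}=q_{\alpha\wedge\alpha'}$. Write $\vartheta(x)=x\xi'(x)-\xi(x)$. Take independent Gaussian fields $z_i(\alpha)$ and $y(\alpha)$ with covariances $\xi'(Q)$ and $\vartheta(Q)$. We have $z_i(\alpha)=z_i+z_i'(\alpha)$, where the root field $z_i$ has variance $\xi'(q)$. For $x\in\R^N$,
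\begin{equation}\label{eq:casc}
\E\ln\sum_{\alpha,\sigma}v_\alpha e^{(x+z'(\alpha))\cdot\sigma}=N\ln2+\sum_i\Phi_\zeta(q,x_i),\qquad
\E\ln\sum_\alpha v_\alpha e^{\sqrt Ny(\alpha)}=NL(\zeta).
\end{equation}
Under the averaged Gibbs measure of the first system, the spins are independent with means $\partial_x\Phi_\zeta(q,x_i)$, because the weights in the cascade change-of-measure formula factor over sites. See \cite[Section~14.2]{Tal} for these facts. By (P1), the bounds obtained below pass to weak limits of such measures $\zeta$.

\subsection{Bounds on the coupled free energy}
For an attainable overlap $u$, put
\[
p_N(u)=\frac1N\E\ln\sum_{R=u}\exp\sum_{j=1}^2\big(H^j(\sigma^j)+h\eta^j\cdot\sigma^j\big).
\]

\begin{lem}\label{lem:GT}
Let $w$ be the point of $[-q,q]$ nearest to $u$. Then
\begin{equation}\label{eq:GT1}
p_N(u)\le2F^{SK}(h)-\tfrac12\big(u-\psi_\rho(t\xi'(w))\big)^2+\tfrac12\xi''(1)(u-w)^2.
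\end{equation}
If $t=1$ and $|u|>q$, then also
\begin{equation}\label{eq:GT2}
p_N(u)\le2F^{SK}(h)-c(1-|\rho|)\int_q^{|u|}\xi''(s)a_*(s)\,ds.
\end{equation}
\end{lem}

\begin{proof}
Put $t_{11}=t_{22}=1$ and $t_{12}=t_{21}=t$. Consider weights $v_\alpha$ and arrays $Q^{jj'}$ with $Q^{jj}_{\alpha\alpha}=1$ and $Q^{12}_{\alpha\alpha}=Q^{21}_{\alpha\alpha}=w'$. Suppose that the Gaussian fields $(z_i^1,z_i^2)$ and $y$ have covariances $t_{jj'}\xi'(Q^{jj'})$ and $\sum_{j,j'}t_{jj'}\vartheta(Q^{jj'})$. On $\{R=u\}$, keeping the external fields fixed, interpolate by
\[
\sqrt s\,\Big(\sum_jH^j(\sigma^j)+\sqrt Ny(\alpha)\Big)+\sqrt{1-s}\sum_jz^j(\alpha)\cdot\sigma^j.
\]
The covariances at the two ends differ by
\[
N\sum_{j,j'}t_{jj'}\big(\xi(R_{\sigma^j,\tau^{j'}})-R_{\sigma^j,\tau^{j'}}\xi'(Q^{jj'})+\vartheta(Q^{jj'})\big).
\]
This is nonnegative by convexity, and at most $N\xi''(1)(u-w')^2$ on the diagonal. Gaussian integration by parts gives the Guerra--Talagrand bound
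\begin{equation}\label{eq:GT}
Np_N(u)\le\E\ln\sum_\alpha v_\alpha\sum_{R=u}e^{\sum_j(h\eta^j+z^j(\alpha))\cdot\sigma^j}-\E\ln\sum_\alpha v_\alpha e^{\sqrt Ny(\alpha)}+\frac N2\xi''(1)(u-w')^2.
\end{equation}

For \eqref{eq:GT1}, use the product of two independent cascades for $\zeta$, with $Q^{12}\equiv w$. The fields $z_i^1,z_i^2$ are then correlated only through their roots, which have covariance $t\xi'(w)$. Without the constraint $R=u$, the first two terms of \eqref{eq:GT} add up to $2N\cP(\zeta)$. By Jensen's inequality, the constraint contributes at most $\ln\E\la I(R=u)\ra$. Under this averaged measure the variables $\sigma_i^1\sigma_i^2$ are independent. By \eqref{eq:mehler}, the average of their means tends to $\psi_\rho(t\xi'(w))$ as $\zeta\to\zeta_*$. Hoeffding's inequality now gives \eqref{eq:GT1}.

For \eqref{eq:GT2}, we may assume $u>q$, after changing the signs of $\eta^2$ and $\sigma^2$ if needed. Use one cascade, with distribution function $a_\zeta/2$ on $[0,u)$ and $a_\zeta$ on $[u,1]$. Set $Q^{jj}=Q$ and $Q^{12}=Q\wedge u$, drop the constraint, and let $\zeta\to\zeta_*$. The term involving $y$ equals $2NL(\zeta_*)$. Apart from $2\ln2$, a site with $\eta_i^1=\eta_i^2$ contributes $2\Phi(0,h)$. Any other site contributes $\Psi(0,0)$, where $\Psi$ solves the Parisi equation on $[0,u]$ with coefficient $a_*/2$ and agrees at time $u$ with
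\[
\Theta(s,x)=\Phi(s,x+h)+\Phi(s,x-h).
\]
A direct calculation gives
\[
\Theta_s+\frac{\xi''}2\Big(\Theta_{xx}+\frac{a_*}2\Theta_x^2\Big)=-\frac{\xi''a_*}4\big(\Phi_x(s,x+h)-\Phi_x(s,x-h)\big)^2.
\]
So $\Theta-\Psi$ solves a linear equation with this source and a drift bounded by $\xi''$. By (P1), the square is bounded below on compact sets. The Feynman--Kac formula gives $2\Phi(0,h)-\Psi(0,0)\ge c\int_q^u\xi''a_*$. There are $N(1-\rho)/2$ such sites.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chaos}}
By concentration and a union bound, the overlaps $u$ with $p_N(u)\le2F^{SK}(h)-\delta$ have exponentially small expected Gibbs mass, for any fixed $\delta>0$. This is uniform in the patterns. Thus \eqref{eq:GT1} and \eqref{eq:contr} prove \eqref{eq:ch1} on $\{|R|\le q\}$.

For $\{|R|>q\}$, write $H^j=\sqrt t\,H^0+\sqrt{1-t}\,\tilde H^j$ with independent copies of $H$. Expanding $R^{2\ell}$ and conditioning on $H^0$ shows that $\E\la R^{2\ell}\ra_t^{SK}$ is a positive semidefinite kernel in $(\eta^1,\eta^2)$. Its diagonal is constant by gauge symmetry. Since $\psi_1$ is strictly increasing on $[0,\xi'(q)]$, we can choose $v$ with $0\le u_t(1)<v<q$. The Cauchy--Schwarz inequality and Chen's theorem give
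\[
\E\la I(|R|>q)\ra_t^{SK}\le q^{-2\ell}\big(v^{2\ell}+Ke^{-N/K}\big).
\]
Take $\ell=\lfloor\delta N\rfloor$ with $\delta$ small. This completes \eqref{eq:ch1}.

For \eqref{eq:ch2}, the function $w\mapsto\psi_0(\xi'(w))$ is odd, convex on $[0,q]$, and at most $q-\mu^2$ at $q$. Hence
\[
|u-\psi_\rho(\xi'(w))|\ge\mu^2|w|-|\rho|.
\]
For sufficiently small $\kappa>0$ and $|\rho|$, bound \eqref{eq:GT1} therefore gives a uniform gap on $\eps\le|u|\le q+\kappa$. Bound \eqref{eq:GT2} gives one on $|u|\ge q+\kappa$, since $a_*>0$ on $(q,1]$.\qed

\section{The pattern landscape: proof of Theorem~\ref{thm:land}}\label{sec:land}
\subsection{Concentration inputs}
We work with $k$ blocks of size $n$, so as to prepare for Theorem~\ref{thm:walsh} as well. For any $\eta\in\Sigma_N$, put $S_\eta=\{\sigma:\eta\sigma\in S_\one\}$ and
\[
Z^\eta=\sum_{\sigma\in S_\eta}\exp\Big(H(\sigma)+\frac{\gamma n}2\sum_bM_b(\eta\sigma)^2\Big),\qquad
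D(\sigma)=\frac1k\sum_b\big(M_b(\eta\sigma)-\mu\big)^2.
\]
Let $G^\eta$ be the corresponding Gibbs measure. All the $Z^\eta$ have the same law. With one block, $Z_N(\eta)=2Z^\eta$. In general, if $\mathcal B$ is the set of the $2^k$ block-constant patterns, then
\begin{equation}\label{eq:sectors}
Z_{n,k}=\sum_{\eta\in\mathcal B}Z^\eta\ \ge\ \max_{\eta\in\mathcal B}Z_N(\eta),
\end{equation}
because $k^{-1}\sum_bM_b(\sigma)^2\ge R_{\sigma,\eta}^2$ for $\eta\in\mathcal B$. Let $\la\cdot\ra_t^{\eta,\eta'}$ denote the product of $G^\eta$ with disorder $H^1$ and $G^{\eta'}$ with disorder $H^2$.

\begin{lem}\label{lem:sector}
\begin{enumerate}
\item For $\delta>0$ there are $c_\delta,n_0$ such that, for $n\ge n_0$ and all $k,\eta$, with probability at least $1-e^{-c_\delta N}$,
\[
\ln Z^\eta\ge N(F-\delta),\qquad G^\eta(D>\delta)\le e^{-c_\delta N}.
\]
\item Lemma~\ref{lem:chaos} holds for $\la\cdot\ra_t^{\eta^1,\eta^2}$, uniformly in $k$ and $n\ge n_0(t,\eps)$.
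\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $\eta=\one$. By \eqref{eq:sectors} and concentration,
\[
\E\ln Z^\one\ge\E\ln Z_N-k\ln2-C\sqrt{Nk}=NF-o(N)\qquad(n\to\infty).
\]
Fix values $v_b\ge0$ of the block magnetizations, and put $y_i=\gamma v_b$ on block $b$. On these configurations the ferromagnetic term equals $y\cdot\sigma-|y|^2/(2\gamma)$. By \eqref{eq:guerra} and \eqref{eq:well}, the logarithm of their contribution has mean at most $NF-cND$. There are at most $(n+1)^k=e^{o(N)}$ choices of $v$. Concentration and a union bound prove (i).

For (ii), use the identity
\[
\frac{\gamma n}2\sum_bM_b(\eta\sigma)^2=h\eta\cdot\sigma-\frac{Nh^2}{2\gamma}+\frac{\gamma N}2D(\sigma).
\]
By (i) and concentration, outside an exponentially unlikely event, $G^\eta$ on $\{D\le\delta\}$ is at most $e^{C\delta N}$ times the Gibbs measure in the field $h\eta$. The remaining mass is exponentially small. Apply this to both systems with $2C\delta<1/K$.
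\end{proof}

\subsection{Gaussian comparison}
For Lipschitz functions $A,B$ of the Gaussian vector $H$, the covariance identity is
\begin{equation}\label{eq:cov}
\operatorname{Cov}(A,B)=N\int_0^1\sum_{\sigma,\tau}\xi(R_{\sigma,\tau})\,\E\big[\partial_\sigma A(H^1)\,\partial_\tau B(H^2)\big]dt.
\end{equation}
Put $X(\eta)=N^{-1/2}(\ln Z^\eta-\E\ln Z^\eta)$. For smooth Lipschitz $\phi$, we obtain
\begin{equation}\label{eq:stein}
\E X(\eta)\phi(X)=\sum_{\eta'}\E\,\Gamma_{\eta\eta'}\partial_{\eta'}\phi(X),\qquad
\Gamma_{\eta\eta'}=\int_0^1\E\big[\la\xi(R)\ra_t^{\eta,\eta'}\,\big|\,H^2=H\big]dt.
\end{equation}

\begin{prop}\label{prop:comp}
Both conclusions of Theorem~\ref{thm:land} hold for $X$ along any sequence of block partitions with $n\to\infty$.
\end{prop}

Theorem~\ref{thm:land} is the case of one block.

\begin{proof}
Let $|\cA_N|\le e^{o(N)}$. For each $t\in(0,1)$, Lemma~\ref{lem:sector}(ii) and a union bound give
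\[
\E\max_{\eta,\eta'\in\cA_N}\big|\la\xi(R)\ra_t^{\eta,\eta'}-\xi(u_t(R_{\eta,\eta'}))\big|\longrightarrow0.
\]
By Jensen's inequality and dominated convergence,
\[
\Delta_N:=\E\max_{\eta,\eta'\in\cA_N}|\Gamma_{\eta\eta'}-\Xi(R_{\eta,\eta'})|\longrightarrow0.
\]
Take $Y_N$ independent of $H$, and let $\phi$ be a smooth function on $\R^{\cA_N}$ with bounded second derivatives. Differentiating $\E\phi(\sqrt sX+\sqrt{1-s}\,Y_N)$ and using \eqref{eq:stein} gives
\[
|\E\phi(X)-\E\phi(Y_N)|\le\frac{\Delta_N}2\sup_x\sum_{\eta,\eta'}|\partial_\eta\partial_{\eta'}\phi(x)|.
\]
Characteristic functions give the first conclusion. For $\phi(x)=\lambda^{-1}\ln\sum_\eta e^{\lambda x_\eta}$, the supremum is at most $2\lambda$. The expected maxima therefore differ by at most $\lambda\Delta_N+\lambda^{-1}\ln|\cA_N|$. Optimizing in $\lambda$ gives $2\sqrt{\Delta_N\ln|\cA_N|}$.
\end{proof}

\section{Walsh patterns: proof of Theorem~\ref{thm:walsh}}
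Proposition~\ref{prop:comp} evaluates the gain from choosing the signs of the block magnetizations. The next lemma shows that adjusting their sizes gains less.

\begin{lem}\label{lem:onesector}
For all $n,k$, we have $N^{-1}\E\ln Z^\one\le F+C\big(\ln(n+1)/n\big)^{2/3}$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:walsh}}
The restriction of $Y_N$ to $\mathcal B$ is a copy of $Y_k$. By \eqref{eq:sectors},
\begin{equation}\label{eq:max}
0\le\ln Z_{n,k}-\E\ln Z^\one-\sqrt N\max_{\mathcal B}X\le k\ln2.
\end{equation}
Part (i) follows from Proposition~\ref{prop:comp}. If $n,k\to\infty$, the same proposition gives
\begin{equation}\label{eq:gain}
\E\ln Z_{n,k}=\E\ln Z^\one+(\cE+o(1))\sqrt{Nk}.
\end{equation}
Since $\ln G_{n,k}(S_\eta)=\ln Z^\eta-\ln Z_{n,k}$ has variance $O(N)$, part (ii) follows.

For fixed $n$, the ferromagnetic term is additive over blocks. The Guerra--Toninelli interpolation~\cite{GT} thus shows that $\E\ln Z_{n,k}$ is superadditive in $k$, so $F_n$ exists. Choose $k=k(n)\to\infty$ so fast that
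\[
|N^{-1}\E\ln Z_{n,k}-F_n|+|N^{-1}\E\ln Z_N-F|\le1/n.
\]
The upper bound in (iii) follows from \eqref{eq:gain} and Lemma~\ref{lem:onesector}. The lower bound follows from the inequality in \eqref{eq:sectors} and Theorem~\ref{thm:land}(ii) with $\cA_N=\mathcal B$.\qed

\subsection{Proof of Lemma~\ref{lem:onesector}}
Take a cascade as in Section~\ref{sub:casc}. Guerra's interpolation applies to any deterministic weights on $\Sigma_N$. Summing over the possible vectors $x=(\gamma M_b)_{b\le k}\in[0,\gamma]^k$ and then dropping the magnetization constraints, we get
\[
\E\ln Z^\one\le\E\ln\sum_\alpha v_\alpha\sum_xe^{A^x(\alpha)}-NL(\zeta),
\]
where, with $b(i)$ the block containing $i$,
\[
A^x(\alpha)=\sum_i\Big(\ln2\cosh\big(x_{b(i)}+z_i(\alpha)\big)-\frac{x_{b(i)}^2}{2\gamma}\Big).
\]
Condition on the root fields. Cascade averages are computed by the recursion $e^{m_\ell A_{\ell-1}}=\E_\ell e^{m_\ell A_\ell}$, where $\E_\ell$ integrates level $\ell$. Apply it to $A=\ln\sum_xe^{A^x}$. Since the $m_\ell$ increase and powers below one are subadditive, downward induction gives $e^{m_1A_0}\le\sum_xe^{m_1A_0^x}$. This device appears in~\cite{Pan}. There are at most $(n+1)^k$ vectors $x$, and $m_1=\zeta(\{q\})$. So \eqref{eq:casc} yields
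\begin{equation}\label{eq:block}
\frac1N\E\ln Z^\one\le\frac{\ln(n+1)}{n\,\zeta(\{q\})}+\ln2-L(\zeta)+\E\max_{x\in[0,\gamma]}\{V(x)+T(x)\},
\end{equation}
where $T(x)=n^{-1}\sum_{i\le n}\Phi_\zeta(q,x+z_i)-\Phi(0,x)$. By approximation, this holds for any $\zeta$ on $[q,1]$ with an atom at $q$.

Choose $\zeta=(1-\eps)\zeta_*+\eps\delta_q$. The derivative of $\cP(\zeta)$ in $\eps$ vanishes at zero by (P2), since $q\in\operatorname{supp}\zeta_*$. It is Lipschitz in $\eps$, by (P1) and Gronwall's inequality for $\mathsf x$. Hence $\cP(\zeta)\le F^{SK}(h)+C\eps^2$.

We have $\E T(x)=\Phi_\zeta(0,x)-\Phi(0,x)$, so $|\E T'|\le C\eps$. The variances of $T'(x)$ and $T''(x)$ are $O(1/n)$. The Sobolev inequality on $[0,\gamma]$ gives $\E\|T'\|_\infty^2\le C(\eps^2+1/n)$. By \eqref{eq:well},
\[
\max_{[0,\gamma]}(V+T)\le V(h)+T(h)+C\|T'\|_\infty^2.
\]
The right side of \eqref{eq:block} is therefore at most $F+C(\eps^2+1/n)+\ln(n+1)/(n\eps)$. Take $\eps^3=\ln(n+1)/n$.\qed

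\section{Random patterns: proof of Theorem~\ref{thm:rand}}\label{sec:rand}
\subsection{Setting and outline of the proof}
Now $k=o(\sqrt N)$ counts the random patterns, and we use Section~\ref{sec:land} with a single block. Let $Z_{a,\delta}$ be the contribution to $Z_N^{(k)}$ from $\{|\bm-\mu e_a|\le\delta\}$. The first lemma excludes mixtures of patterns.

\begin{lem}\label{lem:pure}
For every $\delta>0$, the Gibbs mass of $\{\min_{a,\pm}|\bm\mp\mu e_a|>\delta\}$ tends to zero in probability.
\end{lem}

The second controls the effect of the other patterns on a retrieved one. An error $o(N)$ would not suffice here.

\begin{lem}\label{lem:cross}
For every sufficiently small $\delta>0$ and all large $N$,
\[
\E\big(Z_{1,\delta}/Z_N(\eta^1)\big)^{\delta^2}\le(N+1)^k.
\]
\end{lem}

The third gives the decorrelation needed for extreme values. Put $j=\lceil\ln N\rceil$ and
\[
r_N(t)=\big(\E\la R^{2j}\ra_t^{\eta,\eta'}\big)^{1/j},
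\]
where the expectation includes two independent uniform patterns $\eta,\eta'$.

\begin{lem}\label{lem:decor}
We have $\int_0^1r_N(t)\,dt=o(1/\ln N)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:rand}}
By Lemma~\ref{lem:cross}, Markov's inequality and a union bound, with probability tending to one,
\begin{equation}\label{eq:each}
Z_{a,\delta}\le e^{C_\delta k\ln N}Z_N(\eta^a)\qquad\text{for all }a\le k.
\end{equation}
Also $Z_N^{(k)}\ge Z_N(\eta^a)$ for every $a$. Lemma~\ref{lem:pure} and the symmetry $\sigma\mapsto-\sigma$ then give, with probability tending to one,
\begin{equation}\label{eq:reduce}
0\le\ln Z_N^{(k)}-\max_a\ln Z_N(\eta^a)\le Ck\ln N.
\end{equation}
Since $\Xi(0)=0$, part (i) follows from Theorem~\ref{thm:land}(i), applied conditionally on the patterns. We now prove (ii).

\emph{The tail for one pattern.} For a random variable $A$ and a random variable $0\le B\le1$, H\"older's inequality gives
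\begin{equation}\label{eq:holder}
\E|A|B\le\|A\|_j(\E B)^{1-1/j}\le e^3\|A\|_j\big(\E B+N^{-3}\big).
\end{equation}
Write $X=X_N(\one)$ and $\Gamma=\Gamma_{\one\one}$. Lemma~\ref{lem:sector}(ii), Minkowski's inequality and dominated convergence give $\|\Gamma-\nu\|_j\to0$. The variable $X$ has no atoms, being a nonconstant analytic function of a Gaussian vector. So \eqref{eq:stein} extends to $\phi(X)=(X-x)_+$, and uniformly in $x$,
\[
U(x):=\E X(X-x)_+=\E[\Gamma;X>x]=(\nu+o(1))\pr(X>x)+o(N^{-3}).
\]
For $x>0$ we have $-U'(x)=x\pr(X>x)+\E(X-x)_+$ and $\E(X-x)_+\le U(x)/x$. Hence, uniformly over $x\ge1$ with $U(x)\ge N^{-2}$,
\begin{equation}\label{eq:hazard}
-(\ln U)'(x)=(1+o(1))\frac x\nu+O(1/x).
\end{equation}
By Theorem~\ref{thm:land}(i), $U(1)$ has a positive limit. Define $x_N>1$ by $U(x_N)=\nu/k$, and put
\[
T(\eta)=x_N\big(X_N(\eta)-x_N\big)/\nu.
\]
Integrating \eqref{eq:hazard} gives $x_N\sim\sqrt{2\nu\ln k}$ and
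\begin{equation}\label{eq:tail}
k\pr(T>y)\to e^{-y}\quad(y\in\R),\qquad k\pr(T>y)\le Ce^{-3y/2}\quad(y\le0).
\end{equation}
In the second estimate, thresholds $x<1$ are covered by $\pr(X>x)\le1\le CU(1)$.

\emph{The conditional tail.} Let $g(y)=e^{2(y\wedge0)}$, so that $\E g(T)=O(1/k)$ by \eqref{eq:tail}. For a bounded Lipschitz function $f$ with $|f'|\le C_fg$, put $p_f(H)=2^{-N}\sum_\eta f(T(\eta))$. By \eqref{eq:cov},
\[
\var p_f=\frac{x_N^2}{\nu^2}\int_0^1\E\big[f'(T^1)f'(T^2)\la\xi(R)\ra_t^{\eta,\eta'}\big]dt,
\]
where $T^1$ is computed from $(H^1,\eta)$ and $T^2$ from $(H^2,\eta')$. We have
\[
\big\|\la\xi(R)\ra_t^{\eta,\eta'}\big\|_j\le\xi(1)r_N(t),\qquad
\E g(T^1)g(T^2)=\E p_g(H^1)p_g(H^2)\le\E p_g^2.
\]
Since $x_N^2=O(\ln N)$, inequality \eqref{eq:holder} and Lemma~\ref{lem:decor} give $\var p_f=o(\E p_g^2+N^{-3})$. The choice $f=g$ shows that $\E p_g^2=O(k^{-2})$. Thus $\var(kp_f)\to0$ for every such $f$. Approximating an indicator from both sides by piecewise linear functions, we obtain for a uniform pattern $\eta$
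\[
k\pr(T(\eta)>y\mid H)\longrightarrow e^{-y}\quad\text{in probability}.
\]

\emph{Conclusion.} Given $H$, the variables $T(\eta^a)$ are independent and identically distributed. So their upper order statistics converge to those of a Poisson process with intensity $e^{-y}dy$. The hypothesis on $k$ gives $k\ln N=o(\sqrt{N/\ln k})$, and \eqref{eq:reduce} proves (ii).

If $k\ge2$, then in both cases the gap between the two largest $\ln Z_N(\eta^a)$, divided by $k\ln N$, tends to infinity in probability. By \eqref{eq:each}, $\sum_{a\ne a^*}Z_{a,\delta}/Z_N^{(k)}\to0$ in probability. Lemma~\ref{lem:pure} now gives (iii).\qed

\subsection{Proof of Lemma~\ref{lem:pure}}
Let $v\in\R^k$ have distance greater than $\delta$ from all the points $\pm\mu e_a$, and put $S_i=\sum_av_a\eta_i^a$. We claim that, uniformly in $k$,
\begin{equation}\label{eq:stab}
\E(|S_1|-\mu)^2\ge c_\delta(1+|v|^2).
\end{equation}
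For $|v|\ge2$, the left side is at least $(|v|-\mu)^2$, which suffices. For $|v|\le2$, the Cauchy--Schwarz and Khintchine inequalities give
\[
C\big(\E(|S_1|-\mu)^2\big)^{1/2}\ge\E(S_1^2-\mu^2)^2\ge(|v|^2-\mu^2)^2+2|v|^2\big(|v|^2-\max_av_a^2\big).
\]
The right side is small only near the points $\pm\mu e_a$. This proves \eqref{eq:stab}.

On $\{\bm=v\}$, the Hebbian term equals $\gamma\sum_iS_i\sigma_i-\gamma N|v|^2/2$. Drop the constraint and condition on the patterns. By \eqref{eq:guerra}, the resulting log partition function has conditional mean at most
\[
NF+\sum_i\big(\Phi(0,\gamma S_i)-\gamma|v|^2/2-V(h)\big).
\]
The summands are independent and sub-Gaussian with variance parameter $C|v|^2$. Their mean is $\E V(\gamma S_1)-V(h)\le-c_\delta(1+|v|^2)$, by \eqref{eq:well} and \eqref{eq:stab}. Together with concentration in $H$, this bounds the contribution of $v$ by $e^{N(F-c_\delta)}$, outside an event of probability at most $2e^{-c_\delta N}$. There are at most $(N+1)^k=e^{o(N)}$ possible vectors $v$. Finally, $\ln Z_N^{(k)}\ge\ln Z_N(\eta^1)=NF+o_{\pr}(N)$.\qed

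\subsection{Proof of Lemma~\ref{lem:cross}}
By gauge symmetry we may take $\eta^1=\one$. Put $m(\sigma)=R_{\sigma,\one}$ and $\lambda=\delta^2$. Constants in this proof do not depend on $\delta$. For $y\in\R^N$, let
\[
W(y)=\sum_{|m(\sigma)-\mu|\le\delta}e^{H(\sigma)+\gamma Nm(\sigma)^2/2+y\cdot\sigma},\qquad\Lambda(y)=\ln\frac{W(y)}{W(0)}.
\]
We have $W(0)\le Z_N$. Lemma~\ref{lem:sector}(i) and concentration give $\E\ln W(0)\ge NF-o(N)$.

Let $z$ be an independent standard Gaussian vector and $0\le s\le\gamma^2\delta^2$. Write $\la\cdot\ra_s$ for the Gibbs average of $W(\sqrt s\,z)$, and $R_{1,2}$ for the overlap of two of its replicas. Let $\tilde\E$ be the expectation tilted by $e^{\lambda\Lambda}$, with $\Lambda=\Lambda(\sqrt s\,z)$. The main step is to show that, for large $N$ and uniformly in $s$,
\begin{equation}\label{eq:susc}
1-\tilde\E\la R_{1,2}\ra_s\le d_2+C\delta.
\end{equation}

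\emph{The susceptibility bound.} Because $\mu\ne0$, the disorder itself contains a Gaussian field that measures the left side. Extend $H$ by its defining series and put $A(\sigma)=\sigma\cdot\nabla H(\one)$. Then
\[
\E A(\sigma)H(\tau)=N\xi'(m(\tau))R_{\sigma,\tau},\qquad\E A(\sigma)^2\le CN.
\]
Integrate by parts. The derivative of the tilt contributes $O(\lambda N)$, so
\begin{equation}\label{eq:ibp}
\tilde\E\la A\ra_s=N\xi'(\mu)\big(1-\tilde\E\la R_{1,2}\ra_s\big)+O(\delta N).
\end{equation}
On the other hand, $\delta\la A\ra_s\le J:=\ln\la e^{\delta A}\ra_s$. Jensen's inequality and concentration give
\begin{equation}\label{eq:tilt}
\lambda\tilde\E J\le\ln\E e^{\lambda(J+\Lambda)}-\ln\E e^{\lambda\Lambda}\le\lambda\E J+C\lambda^2N.
\end{equation}
On $\{|m-\mu|\le\delta\}$, the Gaussian fields
\[
H(\sigma)+\delta A(\sigma)+\sqrt s\,z\cdot\sigma\qquad\text{and}\qquad H(\sigma)+\sqrt{2\delta\xi'(\mu)}\,z\cdot\sigma
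\]
have covariances differing by $O(\delta^2N)$. By Gaussian interpolation, so do their expected log partition functions. On the same set, $\gamma m^2/2\le hm-h^2/(2\gamma)+\gamma\delta^2/2$. Apply \eqref{eq:guerra} conditionally on $z$, and use $\E\ln W(\sqrt s\,z)\ge\E\ln W(0)$. This gives
\[
\frac{\E J}N\le\E\Phi\big(0,h+\sqrt{2\delta\xi'(\mu)}\,z_1\big)-\Phi(0,h)+C\delta^2+o(1)\le\delta\xi'(\mu)d_2+C\delta^2+o(1).
\]
Together with \eqref{eq:ibp} and \eqref{eq:tilt}, this proves \eqref{eq:susc}.

\emph{From Gaussian fields to patterns.} Integration by parts in $z$ now gives
\[
\frac d{ds}\ln\E e^{\lambda\Lambda(\sqrt s\,z)}=\frac{\lambda N}2\big(1-(1-\lambda)\tilde\E\la R_{1,2}\ra_s\big)\le\frac{\lambda N}2(d_2+C\delta).
\]
For $v=(v_2,\dots,v_k)$ with $|v|\le\delta$, put $y_i^v=\gamma\sum_{a\ge2}v_a\eta_i^a$ and $s=\gamma^2|v|^2$. As a function of one coordinate, $e^{\lambda\Lambda(y)}$ is a positive multiple of $(\cosh y_i+b\sinh y_i)^\lambda$ for some $|b|\le1$. Both $y_i^v$ and $\sqrt s\,z_i$ are symmetric, have variance $s$, and satisfy $\E y_i^4e^{|y_i|}\le Cs^2$. In both cases, Taylor's formula gives
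\[
\E(\cosh y_i+b\sinh y_i)^\lambda=1+\frac{\lambda s}2\big(1-(1-\lambda)b^2\big)+O(\lambda s^2).
\]
Replacing the coordinates one at a time therefore costs a factor at most $e^{C\lambda Ns^2}$. Since $\gamma d_2<1$, for small $\delta$ we obtain
\[
\E e^{\lambda\Lambda(y^v)}\le e^{\lambda N\gamma^2|v|^2(d_2+C\delta)/2}\le e^{\lambda\gamma N|v|^2/2}.
\]
Summing over the at most $(N+1)^k$ possible overlap vectors $v$ with $|v|\le\delta$, we have
\[
\frac{Z_{1,\delta}}{W(0)}\le\sum_ve^{\Lambda(y^v)-\gamma N|v|^2/2}.
\]
Raise this to the power $\lambda\le1$, use subadditivity, and take expectations.\qed

\subsection{Proof of Lemma~\ref{lem:decor}}
Lemma~\ref{lem:sector}(ii), in the form \eqref{eq:ch2}, and Hoeffding's inequality for $R_{\eta,\eta'}$ give $r_N(1)\to0$.

At $t=0$, gauge symmetry makes the two configurations independent and uniform under the averaged measure. Hence $\E\la e^{NR^2/4}\ra_0\le\sqrt2$, where we omit the pattern superscripts. Let $R_{\ell\ell'}$ be the overlap of replica $\ell$ of the first system with replica $\ell'$ of the second. For $\lambda\ge0$, integration by parts gives
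\begin{align*}
\frac d{dt}\E\la e^{\lambda NR^2}\ra_t
&=N\E\big\la e^{\lambda NR_{11}^2}\big(\xi(R_{11})-\xi(R_{12})-\xi(R_{21})+\xi(R_{22})\big)\big\ra_t\\
&\le2\xi(1)N\E\la R^2e^{\lambda NR^2}\ra_t.
\end{align*}
Here we used $0\le\xi(x)\le\xi(1)x^2$ and H\"older's inequality on each term of the exponential series. Put $t_0=\min\{1/2,1/(16\xi(1))\}$ and take $\lambda=1/4-2\xi(1)t$. It follows that $\E\la e^{NR^2/8}\ra_t\le\sqrt2$ on $[0,t_0]$. On this interval, $r_N(t)\le16j/N\le N^{-1/2}$ for large $N$.

Expanding $R^{2j}$ and averaging over the patterns writes $r_N(t)^j$ as a sum of terms $\E[B(H^1)B(H^2)]$, with the same function $B$ in both factors. By the Hermite expansion, it is a power series in $t$ with nonnegative coefficients. H\"older's inequality gives $r_N(t_0^s)\le N^{-s/2}r_N(1)^{1-s}$ for $0\le s\le1$. Splitting the integral at $s=1/2$, we conclude that
\[
\int_0^1r_N(t)\,dt\le C\Big(\frac{\sqrt{r_N(1)}}{\ln N}+N^{-1/4}\Big)=o\Big(\frac1{\ln N}\Big).
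\]
This proves the lemma.\qed

\end{document}
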